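# Distributed Estimation with Multiple Samples per Anonymous User: Two Phase Transitions above log k Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Canonne, Liu, Sun and Tyagi showed that $n$ users, each holding $m\ge k$ samples and sending $\ell\le k$ bits, can estimate a $k$-ary distribution to total variation error $O(k/\sqrt{mn\ell})$ for large enough $n$. Their protocol gives different encoders to different users. We study how much of this guarantee survives when all users must run the same encoder.

With exactly $\log k$ bits, extra samples improve the risk by at most a constant factor. For $\log k\le\ell\le2\log k$, when $m$ and $n$ exceed $k$ by polylogarithmic factors, we find two further phases. First, the risk is
$$(k/n)^{\frac{2^\ell-1}{2(k-1)}}+k/\sqrt{mn}$$
up to polylogarithmic factors in the number of users. Its first term is doubly exponential in $\ell$. Second, if $2^\ell/k$ is also at least polylogarithmic and the common encoder may be drawn at random, the risk is
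$$\Theta\Big(k\Big/\sqrt{mn\min\{\ell,\ (\ell-\log k)\sqrt\ell\}}\Big).$$
In this regime, $\log k+\Theta(\sqrt{\log k})$ bits are necessary and sufficient to recover the original rate.

## 1 Introduction

### 1.1 Background and motivation

The protocols of Acharya et al. [1] use neither interaction nor shared randomness. They do rely on one form of coordination: each user has a role, known to the server, that specifies which symbols to report on and at what resolution. An anonymous population running one program has no such roles. We ask whether the results of [1] can be strengthened to cover such a population.

A user can draw a role at random and announce it, at a cost of about $\log k$ bits. The question is whether this cost can be avoided. With one sample per user, the law of a message is a linear function of the unknown distribution. With $m$ samples it is a polynomial of degree $m$, which allows much richer encoders. We show what these encoders can and cannot achieve.

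### 1.2 Problem setting and notation

Let $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$. Each of $n$ users has $m$ independent samples from an unknown $p\in\Delta_k$. In a *symmetric protocol*, every user applies the same channel $W\colon[k]^m\to[q]$, where $q=2^\ell$, using independent private coins. The server receives the messages $Y^n$, whose histogram is a sufficient statistic.

The server may draw $W$ at random, independently of the data, and broadcast it before the protocol starts. Define
$$\mathcal R^{\rm sym}=\inf_{\text{law of }W,\ \hat p}\ \sup_{p\in\Delta_k}\mathbb E\,\mathrm{TV}(\hat p(W,Y^n),p).$$
Let $\mathcal R^{\rm fix}\ge\mathcal R^{\rm sym}$ be the same quantity when $W$ must be fixed, so that there is no shared randomness.

We write $\log$ for the binary logarithm and set
$$\alpha=\frac{q-1}{k-1},\qquad v=\ell-\log k,\qquad\Lambda=\lceil\log(mn)\rceil .$$
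The letters $c,C$ denote positive absolute constants that may change between occurrences. When $m,n\ge k$ we have $\Lambda\ge2$, so constants can be absorbed into powers of $\Lambda$.

### 1.3 Prior results and our contribution

When roles are allowed, $m\ge k$, $\ell\le k$ and $n\ell/\log n\gtrsim k\log m$, the protocol of [1] has risk
$$O\big(k/\sqrt{mn\ell}\big).\tag{1}$$
The same paper proves this optimal for $m\ge k\log k$ and $n>(k/\ell)^2$.

Our first result shows that the gain from $m$ disappears for symmetric protocols with no spare message symbols.

**Theorem 1.1.** *For all $m$ and $n$: if $q<k$, then $\mathcal R^{\rm fix}\ge1/2$. If $q=k$, then $\mathcal R^{\rm sym}$ and $\mathcal R^{\rm fix}$ are both $\Theta(1\wedge\sqrt{k/n})$.*

Past this point, each additional message symbol changes the exponent of $n$.

**Theorem 1.2.** *Let $\rho(t)=(k/t)^{\alpha/2}+k/\sqrt{mt}$. There is an absolute constant $C$ such that, if $k\le q\le k^2$ and $m,n\ge k\Lambda^C$, then*
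$$\rho(n\Lambda^C)\le\mathcal R^{\rm sym}\le\mathcal R^{\rm fix}\le\rho(n/\Lambda^C).$$

Ignoring these logarithms, a user can exploit at most $k(n/k)^{\alpha-1}$ samples. With one bit more than $\log k$, the exponent $\alpha/2$ rises from $1/2$ to at least $1$.

The next bound concerns the factor $\ell$ in (1). It shows a loss that no number of users or samples can repair.

**Theorem 1.3.** *If $k\le q\le k^2$, $m\ge k\ell$ and $n\ge k$, then*
$$\mathcal R^{\rm sym}=\Omega\left(\frac{k}{\sqrt{mn\min\{\ell,\ (v+\log2\ell)\sqrt\ell\}}}\right).$$

Announcing a random role leaves about $v$ useful bits. Theorem 1.3 leaves room for these bits to be worth as much as $v\sqrt\ell$, and we show that this is attainable.

**Theorem 1.4.** *There is an absolute constant $C$ such that, if $q\le k^2$ and $\min\{m,n,q\}\ge k\Lambda^C$, then*
$$\mathcal R^{\rm sym}=\Theta\left(\frac{k}{\sqrt{mn\min\{\ell,\ v\sqrt\ell\}}}\right).$$

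Under these hypotheses, symmetric protocols attain (1) exactly when $v=\Omega(\sqrt{\log k})$.

**About the restrictions.** If $m$ is below $k$ times a polylogarithmic factor, forwarding one sample is already optimal up to logarithms for $k\le q\le k^2$ and $n\ge k$. This follows from Theorem 1.3 and monotonicity in $m$.

The upper bound in Theorem 1.4 uses a random channel. For a fixed channel, Remark 3.2 gives $O(k/\sqrt{mnv})$ under the same hypotheses, which leaves a gap of $O(\ell^{1/4})$. We also do not determine $\mathcal R^{\rm sym}$ for $q<k$.

**Our techniques.** A histogram has $q-1$ degrees of freedom, each observed with limited precision. This gives the first term of $\rho$. To match it, we wind the parameter space around a high-dimensional torus inside the simplex of message laws.

For Theorem 1.3, frequent message symbols are too few to describe $k$ parameters, and very rare ones carry little information. Roughly $v$ dyadic probability scales remain, between $1/q$ and $1/k$. Our main lemma shows that each scale carries only $O(\sqrt\ell)$ Fisher information on average. The matching protocol spreads information over these scales.

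### 1.4 Related works

Yuan, Guo and Huang [16] extend [1] to other losses and relax its conditions on $n$. Acharya, Liu and Sun [2] treat user-level local privacy and improve the localization step. Both works assign roles to users.

For $m=1$, Acharya and Sun [3] showed that symmetric private-coin protocols need $\log k$ bits. The first part of Theorem 1.1 extends this to all $m$. Canonne, Gentle and Singhal [7] consider symmetric protocols with multiple samples for locally private uniformity testing. We know of no earlier rate characterization for the problem studied here.

Several ingredients come from elsewhere.

- The histogram bound uses Shtarkov's sum [13] and parallels the capacity of permutation channels [10].
- Winding a parameter space through a larger space goes back to Shannon [12], and torus codes appear in [15]. Our codimension-one embedding follows the iterated construction used by Gromov [8].
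- Inequality (8) is of the type proved by Barnes, Han and Özgür [6]. Lemma 4.2 adapts the semigroup device of splitting a smoothing operator into two halves; see [5].
- The encoder in Section 3 is a form of likelihood encoder [14]. Hadar and Shayevitz [9] also convey information through a data-dependent index.

## 2 Start with a fixed channel: from histograms to tori

This section proves the upper bound in Theorem 1.2.

### 2.1 Reduction to a location model

Put $d=k-1$, $a=\ln(k+1)$, and $\theta_x=\ln(1+kp_x)\in[0,a]$ for $x\in[d]$.

**Lemma 2.1.** *From $m'\ge Ck$ samples, a user can generate a vector whose law is within total variation $Cke^{-cm'/k}$ of the law of*
$$X=\theta+\xi .$$
*The coordinates of $\xi$ are i.i.d. and centered, with a known law that does not depend on $p$. They satisfy $|\xi_x|\le2$ and $\operatorname{Var}\xi_x\le Ck/m'$.*

The proof is in Appendix A. We apply the lemma to at most $2\Lambda$ equal batches per user, with $m\ge k\Lambda^C$. The total error over all users is then at most $(mn)^{-2}$, so we analyze our protocols in the location model.

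Given $\hat\theta$, set $\hat p_x=(e^{\hat\theta_x}-1)/k$ for $x\le d$, choose $\hat p_k$ to make the sum one, and project onto $\Delta_k$ in $\ell_1$. Whenever $\|\hat\theta-\theta\|_\infty\le1$,
$$\mathrm{TV}(\hat p,p)\le C\sum_{x\le d}(p_x+1/k)\,|\hat\theta_x-\theta_x|.\tag{2}$$

If $\psi$ is a linear form with $\operatorname{Var}\psi(\xi)\le1$, then $|\mathbb Ee^{i\psi(\xi)}|\ge1/2$. Hence
$$e^{i\psi(X)}\big/\,\mathbb Ee^{i\psi(\xi)}\tag{3}$$
is an unbiased estimate of $e^{i\psi(\theta)}$ of modulus at most $2$.

### 2.2 Encoding angles without wasting dimensions

Sending a sine and a cosine for each angle would waste half of the histogram's dimensions. We instead encode $b-1$ angles and one real number into $b$ real numbers.

Take a full binary tree with $b$ leaves and depth $\lceil\log b\rceil$. Place an angle $\psi_u$ at each internal node $u$, and give the root a value $t\in[-1,1]$. If $u$ has value $z_u$, give its two children the values
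$$\frac{2+z_u}{3}\,(\cos\psi_u,\ \sin\psi_u).\tag{4}$$
All values lie in $[-1,1]$.

**Lemma 2.2.** *If two inputs give leaf values differing by at most $\delta$ at every leaf, then $|t-t'|$ and all $|e^{i\psi_u}-e^{i\psi'_u}|$ are at most $5b^3\delta$.*

*Proof.* View the pair (4) as a complex number $\zeta$ with $|\zeta|\ge1/3$. Then $z_u=3|\zeta|-2$ and $e^{i\psi_u}=\zeta/|\zeta|$. Both are $3$-Lipschitz in $\zeta$ on this region. Going up one level therefore multiplies the discrepancy by at most $3\sqrt2<5$. ∎

### 2.3 Algorithm

**Proposition 2.3.** *There is an absolute constant $C_1$ such that, for $q\ge k$ and $m,n\ge k\Lambda^{C_1}$, some fixed channel and estimator satisfy*
$$\|\hat\theta-\theta\|_\infty\le(k\Lambda^{C_1}/n)^{\alpha/2}+k\sqrt{\Lambda^{C_1}/(mn)}$$
*with probability at least $1-1/(mn)$. If $\alpha\ge\Lambda$, the first term can be omitted.*

*Proof.* Let $\bar\alpha=\min\{\alpha,\Lambda\}$. If $d\le2\Lambda$, treat $[d]$ as one block. Otherwise, split it into blocks with sizes in $[\Lambda,2\Lambda]$. Give a block of size $d_0$ a total of $b=\lfloor\bar\alpha d_0\rfloor$ message symbols. At least one symbol, $\perp$, is left over. Since $\bar\alpha d$ is an integer, in both cases $b/d_0\ge\bar\alpha-1/\Lambda$.

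If $b=d_0$ for some block, then $\alpha\le1+1/\Lambda$. Forwarding one sample gives error $C\sqrt{k\Lambda/n}$ by Bernstein's inequality. This suffices because $n^{1/\Lambda}\le2$. From now on, assume $r:=b-d_0\ge1$ in every block.

**Features.** Fix a block and restrict $\theta$ to it. For $L>0$ and $u_1,\dots,u_r\in[0,1]^{d_0}$, to be chosen below, put $w=L\theta/a$. Apply the tree encoding with root value
$$t=\langle u_1,w\rangle/(d_0L)$$
and the $b-1$ angles
$$2\pi w_x\quad(1\le x\le d_0),\qquad2\pi\langle u_j,w\rangle\quad(2\le j\le r).$$

**Users.** Each user generates $2\Lambda$ independent copies of $X$, with noise variance at most $\sigma^2=Ck\Lambda/m$. We require
$$L\le L_{\max}:=a/(2\pi\sigma\sqrt{d_0}),$$
so that (3) applies to every angle.

The user estimates $t$ by substituting one copy of $X$ for $\theta$. The user then runs (4) with the estimates (3), taking a fresh copy at each depth. There are enough copies because $b\le2\Lambda^2$. By independence, the resulting leaf estimates $\hat z_y$ are unbiased. They lie in $[-4,4]$, since $|\hat t|\le3$ and $\frac23(2+4)=4$.

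Finally, the user picks one leaf $y$ uniformly among all leaves of all blocks. The message is $y$ with probability $(4+\hat z_y)/8$, and $\perp$ otherwise.

**The server.** There are at most $k\Lambda$ leaves. By Bernstein's inequality, the histogram determines all true leaf values to within $C\Lambda\sqrt{k/n}$, except with probability $(mn)^{-2}$. The server outputs any $\hat\theta\in[0,a]^d$ consistent with these intervals.

Put $\hat w=L\hat\theta/a$. By Lemma 2.2, there is a bound $\tau=\sqrt{k\Lambda^C/n}\le1/2$ such that the root values for $w$ and $\hat w$ differ by at most $\tau$, and corresponding angles differ by at most $2\pi\tau$ modulo $2\pi$. In particular,
$$\hat w-w=z+e,\qquad z\in\mathbb Z^{d_0},\quad\|e\|_\infty\le\tau .$$
If $z\ne0$, then $L\ge1/2$, $\|z\|_\infty\le2L$, and
$$|\langle u_1,z\rangle|\le3d_0L\tau,\qquad\operatorname{dist}(\langle u_j,z\rangle,\mathbb Z)\le2d_0\tau\quad(2\le j\le r).\tag{5}$$

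**Choosing the parameters.** For independent uniform $u_j$, a fixed $z\neq0$ satisfies (5) with probability at most
$$\frac{6d_0L\tau}{\|z\|_\infty}\,(4d_0\tau)^{r-1}.$$
For each integer $1\le s\le2L$, at most $2d_0(6L)^{d_0-1}$ integer vectors have $\|z\|_\infty=s$. Also $\sum_{s\le2L}1/s\le C\Lambda$. The expected number of solutions is therefore at most $\frac12(6L)^{d_0}(\Lambda^C\tau)^r$. With this same $C$, take
$$L=\min\{L_{\max},\ (\Lambda^C\tau)^{-r/d_0}/6\}.$$
Some choice of the $u_j$ then has no solution, and we fix it.

It follows that $z=0$, so on this block
$$\|\hat\theta-\theta\|_\infty\le a\tau/L\le(k\Lambda^C/n)^{b/(2d_0)}+k\sqrt{\Lambda^C/(mn)}.$$
Replacing $b/d_0$ by $\bar\alpha$ costs a factor of at most $2$. If $\alpha\ge\Lambda$ and $C_1$ is large, the first term is at most $2\cdot4^{-\Lambda/2}\le2/(mn)$, which the second term absorbs. ∎

Together with (2), this proves the upper bound in Theorem 1.2.

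## 3 Making the address informative: a second phase transition

We now prove the upper bound in Theorem 1.4. Its hypotheses imply $k\ge\Lambda^C$ and $\ell\le\Lambda$. Put $T=\min\{\ell,v\sqrt\ell\}$.

Apply Lemma 2.1 to all $m$ samples, and let $\sigma^2=Ck/m$ be its variance bound. Write $\vartheta=\theta/\sigma$. By (3), a user can compute independent complex variables $Z_x$ with
$$|Z_x|\le1,\qquad\mathbb EZ_x=\tfrac12e^{i\vartheta_x}.$$
By (2), it suffices to estimate each $\vartheta_x$ with expected error $O(\sqrt{k/(nT)})$, while keeping all errors below $1/\sigma$. We may discard events of probability $O(1/(mn))$.

### 3.1 Random features at the critical size

Set
$$B=\lfloor\tfrac18\log k\rfloor,\qquad V=2^{\lfloor v\rfloor-2},\qquad\kappa(t)=1+\tfrac12\cos t .$$
Let $\mu$ be the average of $\kappa\ln\kappa$ over the circle, and let $K=\lceil e^{B\mu}\rceil$. For independent uniform phases $\phi_{jx}$, define a random function on $\mathbb R^B$ by
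$$\Phi(\vartheta)=\frac1K\sum_{j=1}^K\prod_{x=1}^B\kappa(\vartheta_x+\phi_{jx}).$$
We have $\mathbb E\Phi(\vartheta)=1$ and $\Phi\ge2^{-B}$. Since $|\kappa'|,|\kappa''|\le\kappa$, every first and second partial derivative of $\Phi$ is at most $\Phi$ in absolute value.

The value of $K$ sits at the boundary between a sum that averages out and a sum dominated by one term. This is what gives the following bound, proved in Appendix B.

**Lemma 3.1.** *If $B$ and $V$ exceed an absolute constant, then at every fixed $\vartheta$,*
$$\mathbb E\left[\mathbf 1\{\Phi\le\sqrt V\}\frac{\nabla\Phi\nabla\Phi^\top}{\Phi}\right]=\gamma I,\qquad\gamma\ge c\min\Big\{1,\frac{\ln V}{\sqrt B}\Big\}.$$

In particular, $B\gamma\ge cT$ and $\gamma\ge c/\sqrt B$.

### 3.2 Algorithm

Each user flips a fair coin to choose between two tasks and spends one bit to announce the choice. Except with negligible probability, each task has at least $n'=\lfloor n/3\rfloor$ users. The server uses $n'$ messages from each.

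**Localization.** These users run Proposition 2.3 with $q/2$ symbols. Except with probability $O(1/(mn))$, the server obtains $\tilde\vartheta$ with
$$\|\tilde\vartheta-\vartheta\|_\infty\le\varepsilon:=\sqrt{k\Lambda^{C_2}/n},$$
where $C_2$ is absolute. We condition on such a $\tilde\vartheta$. It is independent of all phases used below.

**Refinement.** Split the coordinates into $G=\lceil d/B\rceil$ blocks of size $B$, padding with simulated coordinates if necessary. For each block $g$ and each $y\in[V]$, the server draws an independent copy $\Phi_{g,y}$ of $\Phi$. These draws specify the common channel. Using the phases of $\Phi_{g,y}$, a user computes
$$f_{g,y}=\frac1K\sum_{j=1}^K\prod_{x\in g}\big(1+\operatorname{Re}(Z_xe^{i\phi_{jx}})\big)\in[0,2^B].$$
Given the phases, its mean is $\Phi_{g,y}(\vartheta)$.

The user sends $(g,y)$ with probability $f_{g,y}/(2GV)$, and $\perp$ with the remaining probability. If these probabilities sum to more than one, which we call *overflow*, the user sends $\perp$. This requires $GV+1\le q/2$ symbols. The choice of block thus depends on the data and carries information about $\vartheta$.

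**The server.** Fix a block and drop the index $g$. Evaluate $\Phi_y$ and $\nabla\Phi_y$ at $\tilde\vartheta$. Let $\hat\Phi_y$ be $2GV$ times the empirical frequency of $(g,y)$, and define
$$\mathcal Y=\{y:\Phi_y\le\sqrt V\},\qquad J=\frac1V\sum_{y\in\mathcal Y}\frac{\nabla\Phi_y\nabla\Phi_y^\top}{\Phi_y}.$$
If $J\succeq\gamma I/2$, the estimate on this block is
$$\hat\vartheta=\tilde\vartheta+J^{-1}\frac1V\sum_{y\in\mathcal Y}\frac{\nabla\Phi_y}{\Phi_y}(\hat\Phi_y-\Phi_y).\tag{6}$$
Otherwise it is $\tilde\vartheta$. Finally, clip each coordinate to within $\varepsilon$ of $\tilde\vartheta$. Clipping cannot increase the error, and it keeps all errors below $2\varepsilon\le1/\sigma$.

### 3.3 Error analysis

*Overflow.* For fixed data, the $f_{g,y}$ are independent with mean one over the phases. Hoeffding's inequality bounds the overflow probability by $\exp(-2GV/4^B)\le e^{-\sqrt k}$. By Markov's inequality, outside a set of phases of probability $1/(mn)$, the conditional overflow probability is at most $mn\,e^{-\sqrt k}$. For such phases, overflow changes $\mathbb E\hat\Phi_y$ by at most
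$$2^Bmn\,e^{-\sqrt k}\le\varepsilon^2\Phi_y.$$

*Invertibility.* Each summand of $VJ$ has Frobenius norm at most $B\Phi_y\mathbf 1\{\Phi_y\le\sqrt V\}$. Hence $\mathbb E\|J-\gamma I\|_F^2\le B^2/\sqrt V$. The condition $J\succeq\gamma I/2$ therefore fails with probability at most $CB^3/\sqrt V$, and on failure the error is at most $\varepsilon$.

*Bias.* Since $B\varepsilon\le1$, each feature changes by a factor of at most $e$ between $\tilde\vartheta$ and $\vartheta$. Given the phases, Taylor's theorem yields
$$\mathbb E\hat\Phi_y=\Phi_y+\langle\nabla\Phi_y,\vartheta-\tilde\vartheta\rangle+O(B^2\varepsilon^2\Phi_y).$$
The linear term cancels the localization error in (6). The remaining bias has norm at most $CB^3\varepsilon^2\,V^{-1}\sum_y\Phi_y$, whose mean over the phases is $CB^3\varepsilon^2$.

*Variance.* The message $(g,y)$ has probability at most $e\Phi_y/(2GV)$. Coordinate $x$ of (6) thus has variance at most
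$$\frac1{n'}\sum_{y\in\mathcal Y}\frac{e\Phi_y}{2GV}\left(\frac{2G\,(J^{-1}\nabla\Phi_y)_x}{\Phi_y}\right)^2=\frac{2eG}{n'}(J^{-1})_{xx}\le\frac{Ck}{nT}.$$

Combining these bounds, the expected error in each coordinate is at most
$$C\sqrt{k/(nT)}+CB^3\varepsilon^2+CB^3\varepsilon/\sqrt V .$$
The first term dominates when $n/k$ and $V$ exceed a sufficiently large power of $\Lambda$. This proves the upper bound in Theorem 1.4. ∎

**Remark 3.2.** For a fixed channel, replace refinement by the following step. Split the coordinates into blocks of size $\lfloor v/2\rfloor-1$. A user announces a uniform block and, for each $x$ in it, sends two random signs with means $\operatorname{Re}Z_x$ and $\operatorname{Im}Z_x$. Averaging estimates $e^{i\vartheta_x}$ with expected error $O(\sqrt{k/(nv)})$. Taking the argument nearest $\tilde\vartheta_x$ and clipping gives risk $O(k/\sqrt{mnv})$.

## 4 Lower bounds

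Our bounds on $\mathcal R^{\rm sym}$ use priors that do not depend on the channel. It therefore suffices to prove them for each fixed $W$.

### 4.1 The lower bound from the dimension of the histogram

Write $Q_p\in\Delta_q$ for the law of one message.

**Lemma 4.1.** *For all parameters, $\mathcal R^{\rm sym}\ge\frac1{16}\big(C(1+n/q)\big)^{-\alpha/2}$.*

*Proof.* Draw $p$ uniformly from $\Delta_k$. A total variation ball of radius $\varepsilon$ lies in a translate of $\varepsilon(\Delta_k-\Delta_k)$. The Rogers–Shephard inequality [11] states that $\operatorname{vol}(D-D)\le\binom{2d}{d}\operatorname{vol}(D)$ for a $d$-dimensional convex body $D$. Such a ball therefore has prior mass at most $(4\varepsilon)^{k-1}$. Consequently,
$$\Pr[\mathrm{TV}(\hat p,p)\le\varepsilon]\le(4\varepsilon)^{k-1}S,\qquad S=\sum_{y^n}\max_{Q\in\Delta_q}Q^{\otimes n}(y^n).$$
Appendix C shows that $S\le(C(1+n/q))^{(q-1)/2}$. Taking $\varepsilon=S^{-1/(k-1)}/8$ makes the probability at most $1/2$. ∎

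*Proof of Theorem 1.1.* For $q=k$, Lemma 4.1 matches the risk of forwarding one sample.

For $q<k$, we use the topological Radon theorem [4]: every continuous map from a $q$-dimensional simplex to $\mathbb R^{q-1}$ identifies two points lying in disjoint faces. Apply it to $p\mapsto Q_p$ on a face of $\Delta_k$ with $q+1$ vertices. We obtain two distributions at total variation distance one with the same message law. One of them has risk at least $1/2$. ∎

### 4.2 The information in one probability scale

Let $\lambda_1,\dots,\lambda_k$ be independent Gamma variables with shape $2$ and rate $\beta\le1$. Independently across coordinates, draw
$$N_x\sim\mathrm{Poi}(\lambda_x),\qquad N'_x\sim\mathrm{Bin}(N_x,1/2).$$
Consider any channel that outputs $y\in[q+1]$ with probability $w_y(N')$. Omitting symbols that are never sent, define
$$F_y(N)=\mathbb E[w_y\mid N],\qquad Q_y(\lambda)=\mathbb E[F_y\mid\lambda],\qquad J_y(\lambda)=\sum_x\frac{\lambda_x(\partial_xQ_y)^2}{Q_y}.$$

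We will twice use the following consequence of Jensen's inequality. If $0\le w\le1$, $\mathbb Ew>0$ and $t>0$, then
$$\frac{\mathbb E[wZ]}{\mathbb Ew}\le\frac{\ln\mathbb Ee^{tZ}+\ln(1/\mathbb Ew)}{t}.\tag{7}$$

**Lemma 4.2.** *For all $0<A<A'$,*
$$\sum_y\mathbb E\big[J_y\mathbf 1\{A<Q_y<A'\}\big]\le\sqrt{2\ln(q+1)}\;\ln(A'/A).$$

*Proof.* Fix $y$ and drop it from the notation. Let $g(\lambda)$ be $\ln Q$ clipped to $[\ln A,\ln A']$, and let $\bar g(N)=\mathbb E[g\mid N]$. For $N_x\ge1$, write $D_xF=F(N)-F(N-e_x)$, and define $D_x\bar g$ similarly. Sums involving these differences omit coordinates with $N_x=0$.

Differentiating the Poisson law gives
$$\lambda_x\partial_xQ=\mathbb E[N_xD_xF\mid\lambda].$$
Given $N$, the $\lambda_x$ are independent with densities $\pi_{N_x+2}$, where $\pi_s$ is the Gamma density with shape $s$ and rate $1+\beta$. Since $\pi_s'=(1+\beta)(\pi_{s-1}-\pi_s)$, integration by parts gives $\mathbb E[\partial_xg\mid N]=(1+\beta)D_x\bar g$. Hence
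$$\mathbb E\big[J\mathbf 1\{A<Q<A'\}\big]=\mathbb E\sum_x\lambda_x\,\partial_xQ\,\partial_xg=(1+\beta)\,\mathbb E\sum_xN_x\,D_xF\,D_x\bar g .$$
We bound the two factors separately, conditionally on $N$.

For the first factor, comparing binomial probabilities gives
$$\sqrt{N_x}\,D_xF=\mathbb E[w\zeta_x\mid N],\qquad\zeta_x=(2N'_x-N_x)/\sqrt{N_x}.$$
For every unit vector $u$, we have $\mathbb E[e^{t\langle u,\zeta\rangle}\mid N]\le e^{t^2/2}$. Optimizing (7) over $t$ and $u$ yields
$$\sum_xN_x(D_xF)^2\le2F^2\ln(1/F).$$

For the second factor, the ratio
$$\frac{\pi_{N_x+1}}{\pi_{N_x+2}}(\lambda_x)=\frac{N_x+1}{(1+\beta)\lambda_x}$$
has posterior mean $1$ and variance $1/N_x$. The variables $\sqrt{N_x}\,(1-\pi_{N_x+1}/\pi_{N_x+2})$ are therefore centered and orthonormal. Their inner products with $g$ are $\sqrt{N_x}\,D_x\bar g$. By Bessel's inequality,
$$\sum_xN_x(D_x\bar g)^2\le\operatorname{Var}(g\mid N)\le\tfrac14\ln^2(A'/A).$$

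Now apply Cauchy–Schwarz and sum over $y$. Since $\sum_yF_y=1$, concavity gives $\sum_yF_y\sqrt{2\ln(1/F_y)}\le\sqrt{2\ln(q+1)}$. ∎

### 4.3 Proof of Theorem 1.3

For bounded $k$, the claim follows from the centralized lower bound $c\sqrt{k/(mn)}$. Assume that $k$ exceeds a large constant, and put
$$T=\min\{\ell,(v+\log2\ell)\sqrt\ell\},\qquad\beta=\frac k{4m},\qquad\delta^2=\frac{c_0k}{nT},$$
where $c_0\le1/100$ is a small absolute constant.

**Poissonization.** Draw $\lambda$ as in Section 4.2, and let $|\lambda|=\sum_x\lambda_x$ and $p=\lambda/|\lambda|$. Give each user independent counts $N,N'$ conditionally on $\lambda$. If $\sum_xN'_x\ge m$, the user randomly orders these samples and applies $W$ to the first $m$. Otherwise the user sends an extra failure symbol. The other messages have exactly the law $Q_p$ of the original protocol.

Take $\mathrm{Poi}(n')$ users, where $n'=20n$. Given $\lambda$, the message counts $M_y\sim\mathrm{Poi}(n'Q_y(\lambda))$ are independent. With probability $1-O(1/k)$ we have $4m\le|\lambda|\le12m$. Each user then avoids failure with probability at least $1/2$. So with conditional probability at least $0.99$ there are $n$ valid messages, and the server can simulate the original estimator from $M$.

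**A local estimation problem.** Partition the range of $\sqrt{\lambda_x}$ into cells of length $\delta$. Call $x$ *good* if its cell lies inside $[\beta^{-1/2},3\beta^{-1/2}]$. This has probability at least $1/2$. Let $U$ reveal the cell of each good coordinate and the exact value of every other coordinate.

Given $U$, the good variables $\sqrt{\lambda_x}$ are independent, with densities within constant factors of uniform on their cells. The logarithmic Sobolev inequality on an interval, bounded perturbation and tensorization [5, Chapter 5] give, for Lipschitz $f$,
$$\operatorname{Ent}(f^2\mid U),\ \operatorname{Var}(f\mid U)\ \le\ C\delta^2\,\mathbb E[\|\nabla f\|^2\mid U].$$
Here $\operatorname{Ent}(h)=\mathbb Eh\ln h-\mathbb Eh\ln\mathbb Eh$, and the gradient is taken in the good variables $\sqrt{\lambda_x}$.

Let $J_y^\circ\le J_y$ be the part of $J_y$ coming from good coordinates, so that $\|\nabla\sqrt{Q_y}\|^2=J_y^\circ$. Good coordinates have $\lambda_x\ge1/\beta\ge\ell$. For a unit vector $u$ supported on them, the variable $Z=\sum_xu_x(N_x-\lambda_x)/\sqrt{\lambda_x}$ satisfies $\mathbb E[e^{tZ}\mid\lambda]\le e^{t^2}$ for $0\le t\le\sqrt\ell$. Also $\mathbb E[F_yZ\mid\lambda]=\sum_xu_x\sqrt{\lambda_x}\,\partial_xQ_y$. By (7),
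$$J_y^\circ\le4Q_y\Big(\ln\frac1{Q_y}+\frac1\ell\ln^2\frac1{Q_y}\Big).\tag{8}$$

Set $A=1/(q\ell)$ and $A'=\ell^2/k$. By (8), symbols with $Q_y\le A$ contribute $O(1)$ in total, and the others contribute $O(\ell)$. Combining this with Lemma 4.2,
$$\sum_yJ_y^\circ\le C\ell,\qquad\sum_y\mathbb E\big[J_y^\circ\mathbf 1\{Q_y<A'\}\big]\le CT.\tag{9}$$

**Bounding the mutual information.** Let $\mathcal H=\{y:Q_y>A'\}$. This set has at most $k/\ell^2$ elements, so its entropy is at most $Ck/\ell$. For any reference laws $R_y$ depending on $(U,\mathcal H)$,
$$I(\lambda;M\mid U)\le\frac{Ck}\ell+\mathbb E\sum_y\mathrm{KL}\big(\mathrm{Poi}(n'Q_y)\,\|\,R_y\big).$$

For $y\notin\mathcal H$, take $R_y=\mathrm{Poi}(n'\,\mathbb E[Q_y\wedge A'\mid U])$. These terms contribute at most
$$n'\sum_y\mathbb E\operatorname{Ent}(Q_y\wedge A'\mid U)\le Cn\delta^2T$$
by the logarithmic Sobolev inequality and (9).

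For $y\in\mathcal H$, put $s_y=\sqrt{n'Q_y}$ and $\bar s_y=\mathbb E[s_y\mid U]$. Let $R_y$ mix the laws $\mathrm{Poi}(j^2)$, $j\ge1$, with weights proportional to $(1+(j-\bar s_y)^2)^{-1}$. For $j=\lfloor s_y\rfloor+1$, the divergence of $\mathrm{Poi}(s_y^2)$ from $\mathrm{Poi}(j^2)$ is at most $(s_y^2-j^2)^2/j^2\le4$. Hence
$$\mathrm{KL}\big(\mathrm{Poi}(s_y^2)\,\|\,R_y\big)\le C+\ln\big(1+(s_y-\bar s_y)^2\big)\le C+\ln\ell+\frac{(s_y-\bar s_y)^2}{\ell}.$$
By the variance inequality and (9), these terms contribute at most $Ck/\ell+Cn\delta^2$.

For small $c_0$ and large $k$, we conclude that
$$I(\lambda;M\mid U)\le Ck/\ell+Cn\delta^2T\le k/10.\tag{10}$$

**From information to risk.** Put $\eta=\delta/\sqrt\beta$. Given $U$, each good $\lambda_x$ lies in an interval of length $O(\eta)$ and has density $O(1/\eta)$. With probability $1-O(1/k)$, there are $k'\ge k/3$ good coordinates. In that case, every $\ell_1$ ball of radius $c_1k\eta$ has conditional probability at most
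$$(Cc_1k)^{k'}/k'!\le e^{-k}$$
for a sufficiently small absolute constant $c_1$.

Consider $\hat\lambda=\hat p\cdot\mathbb E[\,|\lambda|\mid U]$. By (10) and Fano's inequality,
$$\Pr\big[k'\ge k/3,\ \|\hat\lambda-\lambda\|_1\le c_1k\eta\big]\le\frac{k/10+\ln2}{k}\le\frac15 .$$
On the other hand,
$$\|\hat\lambda-\lambda\|_1\le|\lambda|\,\|\hat p-p\|_1+\big|\,|\lambda|-\mathbb E[\,|\lambda|\mid U]\,\big| .$$
By Chebyshev's inequality, the last term is at most $c_1k\eta/2$ with probability $1-O(1/k)$. Thus, with probability at least $1/2$, the simulation succeeds and
$$\|\hat p-p\|_1\ge\frac{c_1k\eta}{24m}\ge c\,\delta\sqrt{\frac km}\ge\frac{ck}{\sqrt{mnT}}.$$
This proves Theorem 1.3. ∎

The lower bound in Theorem 1.4 follows because its hypotheses give $v\ge\log2\ell$. The lower bound in Theorem 1.2 follows from Lemma 4.1 and Theorem 1.3, using $1+n/q\le2n/k$, $\alpha\ge1$ and $\ell\le\Lambda$.

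## Appendix

### A The location model: proof of Lemma 2.1

Replace each sample by a uniform symbol with probability $1/2$. The new probabilities are $p'_x=(1+kp_x)/(2k)$. Imagine an infinite sequence of these samples, with independent mean-one exponential gaps between arrivals. The symbols then arrive as independent Poisson processes with rates $p'_x$.

Let $j=\lfloor m'/(12k)\rfloor$, and let $t_x$ be the time of the $j$th arrival of $x$. The variables $\Gamma_x=p'_xt_x$ are independent Gamma variables with shape $j$ and rate one, and
$$\ln(2kj/t_x)=\theta_x-\ln(\Gamma_x/j).$$

With probability at least $1-2ke^{-cj}$, all $|\ln(\Gamma_x/j)|\le1$. On that event, all $t_x\le2ekj\le m'/2$. Except with probability $e^{-cm'}$, at most $m'$ samples arrive by time $m'/2$. The user can then compute the displayed vector.

Conditioning on $|\ln(\Gamma_x/j)|\le1$ for all $x$ preserves independence and gives a noise law that does not depend on $p$. Its second moment is $O(1/j)$, because $|\ln t|\le e|t-1|$ for $t\ge1/e$. Subtracting its known mean completes the proof. ∎

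### B The random features: proof of Lemma 3.1

The phases are uniform, so we may take $\vartheta=0$. Permuting coordinates, or negating all phases of one coordinate, preserves their law. The matrix in the lemma is therefore a multiple $\gamma I$ of the identity.

Write $\Phi=P+S$, where $P=K^{-1}\prod_x\kappa(\vartheta_x+\phi_{1x})$ is the first summand. Let $\mathbb P^*$ give the phases $\phi_{1x}$ independent densities $\kappa/(2\pi)$, leaving all other phases uniform. By symmetry among the $K$ summands,
$$B\gamma=\mathbb E\big[\Phi\,\mathbf 1\{\Phi\le\sqrt V\}\|\nabla\ln\Phi\|^2\big]=\mathbb E^*\big[\mathbf 1\{\Phi\le\sqrt V\}\|\nabla\ln\Phi\|^2\big].$$
We use three facts under $\mathbb P^*$.

1. The quantity $\|\nabla\ln P\|^2$ is a sum of $B$ bounded i.i.d. variables with positive mean. For an absolute $c_2\in(0,1)$, it is at least $c_2^2B$ except with probability $e^{-cB}$.

2. The quantity $\ln P+\ln K$ is a sum of $B$ bounded, nonconstant i.i.d. variables with mean $\mu$. Thus $\mathbb E^*\ln P\in[-\ln2,0]$, and the standard deviation is $\Theta(\sqrt B)$. By the Berry–Esseen theorem,
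$$\mathbb P^*\big[4/c_2\le P\le\sqrt V/2\big]\ge c\min\{1,\ln V/\sqrt B\}-C/\sqrt B .$$

3. The variable $S$ is independent of the phases in $P$ and has mean at most one. So $S\le2$ with probability at least $1/2$. Also $\|\nabla S\|\le\sqrt B\,S$.

For $B$ and $V$ above a constant, the three events hold together with probability at least $c\min\{1,\ln V/\sqrt B\}$. On their intersection, $\Phi\le2P\le\sqrt V$ and
$$\|\nabla\Phi\|\ge c_2\sqrt B\,P-2\sqrt B\ge\tfrac14c_2\sqrt B\,\Phi .$$
Substituting into the expression for $B\gamma$ proves the lemma. ∎

### C The sum in Lemma 4.1

Grouping sequences by histogram, with the convention $0^0=1$, gives
$$S=\frac{n!\,e^n}{n^n}\sum_{j_1+\dots+j_q=n}\ \prod_y\frac{j_y^{j_y}e^{-j_y}}{j_y!}.$$
Stirling's bounds give $n!\,e^n/n^n\le e\sqrt n$ and $j^je^{-j}/j!\le\binom{2j}{j}4^{-j}$. The last quantity is the coefficient of $z^j$ in $(1-z)^{-1/2}$. Therefore, for $0<z<1$,
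$$S\le e\sqrt n\,[z^n](1-z)^{-q/2}\le e\sqrt n\,z^{-n}(1-z)^{-(q-2)/2}.$$
The second inequality holds because the displayed coefficient is the sum of the first $n+1$ coefficients of $(1-z)^{-(q-2)/2}$, all of which are nonnegative. Taking $z=n/(n+q)$ yields
$$S\le e^{q+1}\sqrt q\,(1+n/q)^{(q-1)/2}\le\big(C(1+n/q)\big)^{(q-1)/2}.\qquad∎$$
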